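# When the Bayes Estimate Determines a Markov Jump Random C.D.F.

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether a Markov jump random c.d.f. can be recovered from its Bayes estimate for a sample of size 1, or equivalently from the law of two observations. We work among time-homogeneous priors whose jump density and rate of jumping to 1 are smooth and positive. If the total jump rate $\lambda(z)$ is constant, recovery is always possible. If $\lambda$ is not monotone, it is never possible. Among the priors for which $\lambda'$ has no zeros, it is possible exactly when the inverse Laplace transform of the prior survival estimate has the whole range of $\lambda$ as its support, and this condition holds generically.

*Keywords:* Markov jump process; Bayes estimate; identifiability; Volterra operator; Bayesian nonparametric statistics.

## 1 Introduction

In Bayesian nonparametric statistics, the prior is the law of a random c.d.f. $F$, while the observable quantities are the terms of a sample $X_1,X_2,\dots$ drawn from $F$. The laws of the samples of all sizes determine the prior, but a fixed size usually gives very incomplete information. For a compound Poisson neutral to the right prior (Doksum, 1974), the law of $n$ observations involves only $n$ moments of the Lévy measure.

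Markov jump random c.d.f.'s were introduced in (Balan, 2004b), within the Markov priors of (Balan, 2004a). They were recommended there for their sensitivity: the estimate of $F_t$ reacts to the exact values of the observations larger than $t$, which a neutral to the right prior merely counts. The same article computes the Bayes estimate $\hat F_t(x)=\mathcal E(F_t\mid X_1=x)$ from the transition intensity.

Here we ask whether the sensitivity is strong enough to reverse this computation. *Does the function $\hat F_t(x)$ determine the prior?* If it does, a statistician who specifies how to react to one observation has specified every later posterior. The prior is then also identifiable from paired data, each pair being drawn from its own copy of $F$.

We study homogeneous priors with a smooth positive jump density and a smooth positive rate of jumping to 1. We call them *smooth*. The answer is governed by the rate $\lambda(z)$ at which $F$ leaves the value $z$.

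1. If $\lambda$ is constant, the Bayes estimate determines the prior among all smooth priors (Theorem 3.3).
2. If $\lambda'$ has no zeros, then $1-\mathcal E F_t$ is the Laplace transform of a Schwartz distribution. The prior is determined, among smooth priors whose rates have no critical points, if and only if the support of this distribution is $\lambda([0,1])$ (Theorem 4.2). This holds on a dense $G_\delta$ set of such priors (Proposition 4.3).
3. If $\lambda$ is not monotone, every neighbourhood of the prior contains infinitely many smooth priors with the same Bayes estimate (Theorem 4.4).

In exponential families, linear posterior means characterize the conjugate priors; see (Diaconis, Ylvisaker, 1979). Nonparametric predictive characterizations, such as that of (Walker, Muliere, 1999), use all sample sizes. By (Vandermeulen, Scott, 2019), priors with at most $m$ support points are distinguished from one another by $2m-1$ observations, and in general not by fewer. Our priors have infinite-dimensional support.

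The closest results that we know are finite-dimensional. For aggregated Markov chains with distinct eigenvalues and non-vanishing coefficients, the two-dimensional sojourn densities determine the higher ones (Fredkin, Rice, 1986). A similar principle for matrix product states is in (Hübener, Mari, Eisert, 2013). We borrow their idea of reading an operator off low-order correlations, in coordinates adapted to the generator. A continuum of states changes the conclusion. Repeated rates are no longer exceptional, so that recovery fails on an open set of priors, and yet it always succeeds when all the rates are equal.

Section 2 describes the class and a way of deforming its members. Section 3 treats constant rates and Section 4 non-constant rates. Three technical proofs are deferred to the appendix.

## 2 Smooth Markov Jump C.D.F.'s

Let $\Delta=\{(z,z'):0\le z\le z'\le1\}$. We consider a homogeneous Markov jump process $F$ with $F_0=0$, which is absorbed at 1 and whose transition intensity at $z<1$ is
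$$\Pi(z;dz')=k(z,z')1_{\{z<z'<1\}}dz'+\rho(z)\delta_1(dz')-\lambda(z)\delta_z(dz'),$$
where $\lambda(z)=\rho(z)+\int_z^1k(z,z')dz'$ for $z\in[0,1]$. The prior is *smooth* if

$(S)\qquad k\in C^\infty(\Delta)$ and $\rho\in C^\infty[0,1]$ are strictly positive.

Under $(S)$ the process reaches 1 in finite time, so it is a random c.d.f. Its first jump has a positive density on $(0,1)$, and hence its law determines $(\lambda,k)$. We identify the class $\mathcal S$ of smooth priors with an open set of pairs $(\lambda,k)$ in the $C^\infty$ topology.

Put $y(z)=1-z$, let $Y$ be multiplication by $y$, and let
$$Kf(z)=\int_z^1k(z,z')f(z')dz',\qquad G=K-\lambda .$$
Then $e^{tG}$ is the semigroup of $F$ killed at 1. For a sample from $F$, the Markov property gives
$$H_n(t_1,\dots,t_n):=\mathcal P(X_i>t_1+\dots+t_i\text{ for all }i\le n)=\big(e^{t_1G}Ye^{t_2G}\cdots Ye^{t_nG}y\big)(0).\tag{1}$$
Knowing $H_n$ is the same as knowing the law of $n$ observations. The sequence $(H_n)$ gives all mixed moments of $F$, so it determines the prior.

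**Proposition 2.1** *Two smooth priors have the same Bayes estimate $\hat F_t(x)$, for all $t$ and almost all $x$, if and only if they have the same function $H_2$.*

**Proof:** The estimate is the conditional c.d.f. of $X_2$ given $X_1=x$. So we only have to recover the law of $X_1$ from it. Let
$$r(z):=-Gy(z)=\rho(z)(1-z)+\int_z^1(z'-z)k(z,z')dz'.\tag{2}$$
By (1), $X_1$ has the density $f(x)=(e^{xG}r)(0)>0$. Off the diagonal, $(X_1,X_2)$ has a symmetric density $p$, given for $x<x'$ by $(e^{xG}(YG-GY)e^{(x'-x)G}r)(0)$. It is positive because $YG-GY$ has the kernel $(z'-z)k(z,z')$. The estimate determines $p(x,x')/f(x)$, hence $f(x')/f(x)$, and hence $f$. □

**Example 1:** Suppose that, at the points of a Poisson process of rate $\lambda$, the value $1-F$ is multiplied by independent copies of a variable $V\in[0,1)$. This prior is neutral to the right. Since $Gy^j=-\lambda(1-\mathcal EV^j)y^j$, the function $H_n$ depends only on $\lambda$ and the first $n$ moments of $V$. If $V$ has a smooth positive density on $[0,1]$, no $H_n$ determines the prior. Here $k(z,z)$ is proportional to $1/(1-z)$, so $(S)$ fails.

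We call a smooth prior *flexible* if each of its neighbourhoods in $\mathcal S$ contains infinitely many priors with the same $\lambda$ and the same $H_2$. The next proof uses a device of (Friedrichs, 1948), which solves a commutator equation by dividing a kernel by $z'-z$.

**Proposition 2.2** *A smooth prior is flexible under either of the following conditions:*

$(F1)$ *there is a non-zero $\sigma\in C^\infty[0,1]$, vanishing near 0, with $\int_0^1\sigma\, e^{tG}y\,dz=0$ for all $t$;*

$(F2)$ *there is a non-zero $u\in C^\infty[0,1]$, vanishing near 1, with $(e^{tG}u)(0)=0$ for all $t$.*

**Proof:** In either case we can complete the given function to a pair $u,\sigma$ of non-zero real smooth functions such that $u(0)=0$, $\operatorname{supp}u\subset[0,z_0)$ and $\operatorname{supp}\sigma\subset(z_0,1]$ for some $z_0$. Let $N$ be the operator with the smooth kernel $u(z)\sigma(z')/(z'-z)$. Then $N^2=NYN=0$, so that
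$$(I+\epsilon N)^{-1}Y(I+\epsilon N)f=Yf+\epsilon u\int_0^1\sigma f\,dz .$$

The function $h=Ny/y$ is smooth and supported in $[0,z_0)$, and $h(0)=0$. It is not identically zero. Otherwise the Cauchy transform of $\sigma y$ would vanish on an interval, hence near infinity, and all moments of $\sigma y$ would be zero.

For small $\epsilon$, let $T=(1+\epsilon h)^{-1}(I+\epsilon N)$. Then $Ty=y$, and $(Tf)(0)=f(0)$ for every $f$. Moreover $TGT^{-1}=K_\epsilon-\lambda$, where $K_\epsilon$ has a kernel $k_\epsilon$ tending to $k$ in $C^\infty(\Delta)$. Thus $(\lambda,k_\epsilon)\in\mathcal S$ for small $\epsilon$. These priors are distinct, since $k_\epsilon(0,z')=k(0,z')(1+\epsilon h(z'))$ for $z'\le z_0$. By (1), their functions $H_2$ are
$$\big(e^{sG}T^{-1}YTe^{tG}y\big)(0)=H_2(s,t)+\epsilon\,(e^{sG}u)(0)\int_0^1\sigma\,e^{tG}y\,dz=H_2(s,t).\qquad\square$$

**Remark:** This deformation preserves $H_1$ even if $u,\sigma$ do not satisfy $(F1)$ or $(F2)$. So the prior estimate $\mathcal EF_t$ alone never determines a smooth prior.

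## 3 The Pseudo-Poisson Case

In this section we show that a smooth prior with constant rate (a *pseudo-Poisson* prior) is determined by $H_2$. We first check that $H_2$ reveals whether the rate is constant. The idea is to observe $F$ when $X_1$ is very large, which forces $F$ to linger in the states of minimal rate.

For $(\lambda,k)\in\mathcal S$, let
$$\theta=\min\lambda,\qquad\kappa(z)=k(z,z),\qquad\xi(z)=\int_0^z\kappa(w)1_{\{\lambda(w)=\theta\}}dw,\qquad\ell=\xi(1).$$

**Lemma 3.1** *Two smooth priors with the same $H_2$ have the same $\theta$ and $\xi$. In particular, if one has a constant rate, the other has the same constant rate.*

**Proof:** Let $0=z_0<\dots<z_n$ be the states visited by $F$ before time $X=X_1$, and let $s_0,\dots,s_n$ be their holding times. Given $F$, the observation falls at a jump time with probability equal to the size of the jump. So these variables have the density
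$$r(z_n)\prod_{i=0}^ne^{-\lambda(z_i)s_i}\prod_{i=1}^nk(z_{i-1},z_i),\tag{3}$$
with $r$ as in (2).

Let $T_z$ be the time spent by $F$ in $[0,z]$ before $X$. For $p,q>0$ put
$$\Phi_z(p,q)=\mathcal E\exp\{\theta X-pT_z-q(X-T_z)\}.$$
Let $d(w)=1/(\lambda(w)-\theta+p)$ for $w\le z$, and $d(w)=1/(\lambda(w)-\theta+q)$ for $w>z$. Since $\log k$ is Lipschitz, the last product in (3) lies between two positive constant multiples of $\prod_{i=1}^n\kappa(z_i)$, uniformly in $n$. Also, $r(z_n)$ is comparable to $1-z_n=\int_0^1 1_{\{z_n<v\}}dv$. Integrating and summing over $n$, we get
$$\Phi_z(p,q)\asymp d(0)\int_0^1\exp\Big\{\int_0^v\kappa(w)d(w)\,dw\Big\}dv,$$
with constants independent of $z,p,q$. By dominated convergence and the continuity of $\xi$, for every $\alpha>0$,
$$\lim_{\epsilon\searrow0}\epsilon\log\Phi_z(\alpha\epsilon,\epsilon)=\xi(z)/\alpha+\ell-\xi(z).\tag{4}$$

In particular $\mathcal Ee^{cX}$ is finite for $c<\theta$, and by (3) it is infinite for $c>\theta$. Hence the law of $X$ determines $\theta$. By (4) with $\alpha=1$, it also determines $\ell$. If $\ell=0$ then $\xi=0$, so we may suppose that $\ell>0$.

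Let $\mathcal P_\epsilon$ be the probability with density proportional to $e^{(\theta-\epsilon)X}$. By (4), for $|c|<1$,
$$\epsilon\log\mathcal E_\epsilon e^{c\epsilon T_z}\longrightarrow\xi(z)\frac c{1-c}.$$
The exponential Chebyshev inequality, with small $c$ of either sign, shows that $\epsilon^2T_z\to\xi(z)$ in $\mathcal P_\epsilon$-probability. For $z=1$ this says that $\epsilon^2X\to\ell$.

For all but countably many $v\in(0,\ell)$, the equation $\xi(z)=v$ has a unique solution $\zeta(v)$. On $\{X>t\}$ we have $F_t\le z$ if and only if $T_z>t$. Therefore $F_{v/\epsilon^2}\to\zeta(v)$ in $\mathcal P_\epsilon$-probability, and
$$\zeta(v)=\lim_{\epsilon\searrow0}\mathcal P_\epsilon(X_2\le v/\epsilon^2).$$
The right-hand side depends only on $H_2$, so $H_2$ determines $\xi$. Finally, $\xi$ is strictly increasing if and only if the closed set $\{\lambda=\theta\}$ is all of $[0,1]$. □

Suppose now that $\lambda$ is constant. We use $\xi\in[0,\ell]$ as the state variable, so that the kernel of $K$ equals 1 on the diagonal. Let $C_0$ be the space of continuous functions on $[0,\ell]$ that vanish at $\ell$, and let $Jf(\xi)=\int_\xi^\ell f$.

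The similarity of $K$ and $J$ is classical; see (Kalisch, 1957) and (Freeman, 1965). We need a version that preserves the value at 0, and we prove it in the appendix.

**Lemma 3.2** *There is an operator $W:C_0\to C_0$ of the form*
$$Wf(\tau)=w_0(\tau)f(\tau)+\int_\tau^\ell w(\tau,\eta)f(\eta)d\eta,$$
*with $w_0$ continuous and positive and $w$ bounded, such that $WK=JW$ and $(Wf)(0)=f(0)$.*

By the Neumann series, $W$ is invertible on $L^2(0,\ell)$ and its inverse has the same form. Put $b=Wy$ and $M=WYW^{-1}$. Then (1) becomes
$$H_n(t_1,\dots,t_n)=e^{-\lambda(t_1+\dots+t_n)}\big(e^{t_1J}Me^{t_2J}\cdots Me^{t_nJ}b\big)(0),\tag{5}$$
where all the functions that occur belong to $C_0$. This leads to the first main result.

**Theorem 3.3** *If a smooth prior has a constant rate, then no other smooth prior has the same Bayes estimate for a sample of size 1.*

**Proof:** By Proposition 2.1 and Lemma 3.1, a competitor has the same $H_2$, the same constant rate and the same $\ell$. In view of (5), it suffices to show that $H_2$ determines $b$ and $M$.

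For $f\in C_0$,
$$(e^{sJ}f)(0)=f(0)+\sum_{j\ge1}\frac{s^j}{j!\,(j-1)!}\int_0^\ell\tau^{j-1}f(\tau)d\tau,$$
so this function of $s$ determines $f$. Hence $H_1$ determines $b$, and $H_2$ determines $Me^{tJ}b$ for every $t$. It therefore determines $MJ^jb$ for every $j$. As $M$ is bounded, it remains to show that the functions $J^jb$ span a dense subspace of $L^2(0,\ell)$.

Let $\varphi$ be orthogonal to all of them. Then all moments of $h\mapsto\int_0^{\ell-h}\varphi(\xi)b(\xi+h)d\xi$ on $[0,\ell]$ vanish. Writing $\check b(s)=b(\ell-s)$, we obtain
$$\int_0^v\varphi(\xi)\check b(v-\xi)d\xi=0\qquad\text{for }0\le v\le\ell .$$
By the convolution theorem of (Titchmarsh, 1926), such an identity between integrable functions forces $\varphi=0$ a.e. on $(0,\ell)$, unless $\check b$ vanishes a.e. near 0. But if $b$ vanished near $\ell$, so would $y=W^{-1}b$, which is false. □

**Remark:** The function $H_2$ is entire. So the prior is already determined by the law of two observations censored at any fixed positive time, however small. The proof uses $\ell<\infty$ in an essential way: in Example 1 we have $\ell=\infty$, and $y$ is an eigenfunction of $K$.

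## 4 Non-Constant Rates

We now reduce $G$ to a multiplication operator, on intervals where $\lambda'\ne0$. For linear $\lambda$ and constant $k$ this is achieved by fractional integration, as in (Kantorovitz, 1968). In general the order of integration has to vary with the state.

It is convenient to work on the whole line. By a *Volterra operator* we mean a pseudodifferential operator on $\mathbb R$ of type $(1,\frac14)$ whose kernel is supported in $\{z\le z'\}$. Such operators act continuously on distributions with support bounded on the right, and they can be composed. They do not enlarge singular supports, and the restriction of the output to $(z,\infty)$ depends only on that of the input. Their transposes, denoted by a star, have the mirror properties.

Let $\mathcal N$ be the class of Volterra operators of order $-\frac12$. Their kernels are functions which are smooth off the diagonal and locally $O(|z-z'|^{-1/2})$. The next lemma is proved in the appendix.

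**Lemma 4.1** *Let $\lambda\in C^\infty(\mathbb R)$ and $0<k\in C^\infty(\mathbb R^2)$. Suppose that $\lambda'$ has no zeros, and that $\lambda'$ and $k$ are constant outside compact sets. Let $Gf(z)=\int_z^\infty k(z,z')f(z')dz'-\lambda(z)f(z)$. There is a real Volterra operator $U$, whose inverse is a Volterra operator, such that*
$$U^{-1}GU=-\lambda,\qquad M:=U^{-1}YU\in Y+\mathcal N .$$
*If $\lambda'<0$, the kernel of $U$ is $(z'-z)_+^{\gamma(z')-1}g(z,z')$. If $\lambda'>0$, the kernel of $U^{-1}$ is $(z'-z)_+^{\gamma(z)-1}g(z,z')$. In both cases $\gamma(z)=k(z,z)/|\lambda'(z)|$, and $g$ is smooth and positive on $\{z\le z'\}$.*

Let $\mathcal S_0$ be the open set of smooth priors for which $\lambda'$ has no zeros in $[0,1]$. For such a prior, extend $\lambda$ and $k$ as in the lemma, write $y_+(z)=(1-z)_+$, and set
$$a=U^*\delta_0,\qquad b=U^{-1}y_+ .$$
The distribution $a$ is supported in $[0,\infty)$ and is smooth off 0. The distribution $b$ is supported in $(-\infty,1]$ and is smooth off 1. By the last part of the lemma:

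* if $\lambda'<0$, then $a$ is a locally integrable function, positive on $(0,\infty)$;
* if $\lambda'>0$, then $b$ is a locally integrable function, positive on $(-\infty,1)$.

Formula (1) becomes
$$H_n(t_1,\dots,t_n)=\langle a,\;e^{-t_1\lambda}Me^{-t_2\lambda}\cdots Me^{-t_n\lambda}b\rangle .\tag{6}$$
The pairing makes sense because the two singular supports are disjoint and the supports meet only in $[0,1]$.

In particular, $H_1(t)=1-\mathcal EF_t=\langle ab,e^{-t\lambda}\rangle$ is the Laplace transform of a unique compactly supported distribution, namely the image of $ab$ under $\lambda$. We denote its support by $\Sigma$. The set $\Sigma$ depends only on the prior estimate, and $\Sigma\subset\lambda([0,1])$.

**Theorem 4.2** *Consider a prior in $\mathcal S_0$. If $\Sigma=\lambda([0,1])$, then no other prior in $\mathcal S_0$ has the same Bayes estimate for a sample of size 1. If $\Sigma\ne\lambda([0,1])$, the prior is flexible.*

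**Proof:** *Case 1: $\Sigma\neq\lambda([0,1])$.* Then $ab=0$ on an open interval in $(0,1)$. Let $\chi\neq0$ be a test function supported in this interval.

If $\lambda'<0$, then $\chi b=0$, and $\sigma=(U^{-1})^*\chi$ satisfies
$$\langle\sigma,e^{tG}y_+\rangle=\langle\chi,e^{-t\lambda}b\rangle=0 .$$
The function $\sigma$ is smooth and vanishes to the left of $\operatorname{supp}\chi$. It does not vanish identically on $[0,1]$, since $U^*\sigma=\chi$. So $(F1)$ holds. If $\lambda'>0$, then $\chi a=0$, and in the same way $u=U\chi$ satisfies $(F2)$.

*Case 2: $\Sigma=\lambda([0,1])$.* Give the index 1 to our prior and the index 2 to a prior in $\mathcal S_0$ with the same $H_2$. The bilinear form
$$D(f,g)=\langle a,\;(f\circ\lambda)\,M((g\circ\lambda)b)\rangle$$
is separately continuous on $C^\infty(\mathbb R)$. By (6), its values on polynomials are determined by $H_2$. Hence $D$ is the same for both priors.

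Let $O$ be the interior of $\lambda_1([0,1])=\Sigma\subset\lambda_2([0,1])$. On $O$, the inverse Laplace transform of $H_1$ is a smooth function $m$, which is non-zero on a dense set. Since $M_i\in Y+\mathcal N$, the form $D$ is given on $O\times O$ by a Radon measure. This measure is the sum of an absolutely continuous part and a part on the diagonal with density $(1-\lambda_i^{-1}(\mu))m(\mu)$. Comparing the diagonal parts gives $\lambda_1^{-1}=\lambda_2^{-1}$ on $O$. Therefore $\lambda_1=\lambda_2$ on $[0,1]$.

We may now use the same extension $\lambda$ for both priors, and we obtain
$$a_1b_1=a_2b_2=:s,\qquad a_1M_1(gb_1)=a_2M_2(gb_2)\quad\text{for all }g\in C^\infty(\mathbb R).\tag{7}$$

Suppose that $\lambda'<0$. The operators $\tilde M_i=a_iM_ia_i^{-1}$ act on the distributions on $(0,\infty)$ that are supported in $(0,1]$. Each is the sum of $Y$ and an integral operator whose kernel is continuous off the diagonal. By (7), $\tilde M_1(gs)=\tilde M_2(gs)$. So the two kernels agree at every point $0<z<z'<1$ with $s(z')\ne0$, and by continuity at all $0<z<z'<1$. Thus $\tilde M_1=\tilde M_2$ on $C_c^\infty(0,1)$, and by approximation on all the distributions just described.

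It follows that on $(0,\infty)$ the distribution
$$a_i\,e^{-t_1\lambda}M_i\cdots M_ie^{-t_n\lambda}b_i=e^{-t_1\lambda}\tilde M_i\cdots\tilde M_ie^{-t_n\lambda}s$$
does not depend on $i$. The left-hand side vanishes on $(-\infty,0)$ and is an integrable function near 0. So it is independent of $i$ on all of $\mathbb R$. By (6), the two priors have the same $H_n$ for every $n$, and hence they coincide.

If $\lambda'>0$, we transpose (6) and (7). The same argument then applies to the operators $b_iM_i^*b_i^{-1}$ on $(-\infty,1)$, with the endpoints 0 and 1 interchanged. □

The first alternative in the theorem is the typical one. The proof of this fact is in the appendix.

**Proposition 4.3** *The priors with $\Sigma=\lambda([0,1])$ form a dense $G_\delta$ subset of $\mathcal S_0$.*

**Example 2:** Let $k=1$ and $\lambda(z)=2+(1-z)/\gamma$, with $\gamma>0$. Then $U$ has the kernel $(z'-z)_+^{\gamma-1}$, and on $(0,1)$
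$$a(z)b(z)=\frac{z^{\gamma-1}(1-z)^{1-\gamma}}{\Gamma(\gamma)\Gamma(2-\gamma)} .$$
So the Bayes estimate determines this prior in $\mathcal S_0$ if and only if $\gamma\notin\{2,3,4,\dots\}$. Letting $\gamma\to\infty$ along the integers, we see that a prior covered by Theorem 3.3 can be a limit of flexible priors.

When $\lambda$ is not monotone, two intervals of states share the same rates. We now show that their contributions can be made to cancel.

**Theorem 4.4** *A smooth prior whose rate is neither non-increasing nor non-decreasing is flexible.*

**Proof:** We verify $(F1)$. Extend $\lambda$ smoothly to $\mathbb R$, and extend $k$ as in Lemma 4.1.

There is an interval of values that $\lambda$ takes at least twice on $[0,1]$. By Sard's theorem it contains a regular value $\mu_0\notin\{\lambda(0),\lambda(1)\}$. Let $z_1<z_2$ be its two largest preimages in $[0,1]$. Choose disjoint compact intervals $I_j\subset(0,1)$, centred at $z_j$, on which $\lambda'\neq0$. Choose $\eta>0$ and an open interval $O\ni\mu_0$ so small that each $\mu\in\bar O$ has exactly two preimages $z_1(\mu),z_2(\mu)$ in $[\min I_1,1+\eta]$, with $z_j(\mu)$ in the open middle third of $I_j$.

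Apply Lemma 4.1 to a monotone extension $\lambda_j$ of $\lambda|_{I_j}$, and put $V_j=(U_j^{-1})^*$. For distributions vanishing to the left of $I_j$,
$$G^*+\mu=V_j(\mu-\lambda_j)V_j^{-1}\qquad\text{on }(-\infty,\max I_j).\tag{8}$$

For $\mu\in O$ and $j=1,2$, we construct a solution $\psi_{j,\mu}$ of $(G^*+\mu)\psi=0$ on $(-\infty,1+\eta)$. Since $G^*\psi(z)$ involves only points to the left of $z$, we can work from left to right.

Start with $V_j\delta_{z_j(\mu)}$, multiplied by a smooth cut-off that falls from 1 to 0 within the last third of $I_j$. By (8), applying $G^*+\mu$ leaves a remainder $f_\mu(z)$ which vanishes until the cut-off begins to fall. This remainder is smooth in $(z,\mu)$. Such a remainder can be pushed to the right in two ways.

(i) Across an interval on which $\lambda\notin\bar O$, add the solution of $(G^*+\mu)\psi=-f_\mu$. This is a Volterra equation of the second kind, so its solution is smooth in $(z,\mu)$.

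(ii) Across the middle third of $I_2$, once $f_\mu$ vanishes to the left of $I_2$, add
$$-V_2\Big(\mathrm{p.v.}\,\frac{V_2^{-1}f_\mu}{\mu-\lambda_2}\Big),$$
which solves the same equation by (8).

For $j=2$ we apply (i) once. For $j=1$ we apply (i), (ii) and (i), cutting off the first two added terms within the first and last thirds of $I_2$, respectively. These terms are smooth in $(z,\mu)$ where they are cut off, so each new remainder is smooth.

The distributions $\psi_{j,\mu}$ depend smoothly on $\mu$ and are jointly smooth near $z=1$. Hence $\beta_j(\mu)=\langle\psi_{j,\mu},y_+\rangle$ is smooth. Moreover, for $c\in C_c^\infty(O)$, the integral $\int c(\mu)\psi_{j,\mu}d\mu$ is a smooth function of $z$. Indeed, this is true for $\delta_{z_j(\mu)}$ and for the principal value in (ii), and $V_j$ preserves smoothness.

Choose $c_1,c_2\in C_c^\infty(O)$, not both zero, with $c_1\beta_1+c_2\beta_2=0$. If $\beta_2\equiv0$ we take $c_1=0$, and otherwise we take $(c_1,c_2)=(c\beta_2,-c\beta_1)$ with $c\beta_2\not\equiv0$. The function
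$$\sigma=\sum_{j=1}^2\int c_j(\mu)\psi_{j,\mu}\,d\mu$$
is smooth and vanishes to the left of $I_1$. For every $n\ge0$,
$$\langle\sigma,G^ny_+\rangle=\int(-\mu)^n(c_1\beta_1+c_2\beta_2)(\mu)\,d\mu=0 .$$

Finally, let $j$ be the smallest index with $c_j\not\equiv0$. Up to the end of the middle third of $I_j$ we have $V_j^{-1}\sigma=(c_j\circ\lambda_j)|\lambda_j'|\not\equiv0$. So $\sigma$ does not vanish identically on $[0,1]$, and $(F1)$ holds. □

**Remark:** Our theorems leave out the monotone non-constant rates that have a critical point; these priors form a nowhere dense subset of $\mathcal S$. In Theorem 4.2 we have not excluded competitors outside $\mathcal S_0$, and we make no claim about inhomogeneous competitors. We do not know whether three observations determine a typical prior with a non-monotone rate.

## A Appendix

**Proof of Lemma 3.2:** The kernel of $K$ is smooth and equals 1 on the diagonal. Differentiating $Kf$ shows that $K=J(I+B)$, where $B$ is an integral operator with a smooth kernel on $\{\xi\le\eta\}$. We have $(I+B)^{-1}=I+B_1$, where $B_1$ is of the same type, with kernel $b_1$. Integration by parts gives $B_1=(e+E)J$, where $e$ is multiplication by $b_1(\xi,\xi)$ and $E$ has the kernel $\partial_\eta b_1(\xi,\eta)$. Consequently, on the domain $JC_0$,
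$$-K^{-1}=\frac d{d\xi}-e-E .$$

The operator $d/d\xi-e$ generates on $C_0$ the weighted translations
$$S_\tau f(\xi)=\exp\Big\{-\int_\xi^{\xi+\tau}e\Big\}f(\xi+\tau),$$
where the right-hand side is taken to be 0 if $\xi+\tau>\ell$. As $E$ is bounded, $-K^{-1}$ generates the semigroup
$$P_\tau=S_\tau+\sum_{n\ge1}(-1)^n\int_{\tau_0+\dots+\tau_n=\tau}S_{\tau_0}ES_{\tau_1}\cdots ES_{\tau_n}.$$
The $n$-th integrand has a kernel which is supported in $\{\eta\ge\xi+\tau\}$ and bounded by $c^n$, for a constant $c$. The simplex of integration has volume $\tau^n/n!$.

It follows that $Wf(\tau):=(P_\tau f)(0)$ has the stated form, and that $P_\tau=0$ for $\tau\ge\ell$. Hence $Wf\in C_0$ and $K=\int_0^\ell P_s\,ds$. Therefore $WKf(\tau)=\int_0^\ell(P_{\tau+s}f)(0)\,ds=JWf(\tau)$. □

For the next proof we use two standard facts about operators of type $(1,\delta)$ with $\delta<1$; see Sections 3 and 5 of (Shubin, 2001).

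* An operator with an amplitude $A(z,v,\omega)$ of order $m$ has the symbol $A(z,z,\omega)$, up to a symbol of order $m-1+\delta$.
* Suppose that a symbol $u$ satisfies $|u|\ge c|\omega|^{m_0}$ and $|\partial_v^i\partial_\omega^ju|\le C_{ij}|u||\omega|^{\delta i-j}$ for large $|\omega|$, locally uniformly in $v$. Then its operator has a two-sided parametrix.

**Proof of Lemma 4.1:** Transposing $G$ and reflecting the line replaces the data by $\lambda(-z)$ and $k(-z',-z)$. This reduces the case $\lambda'>0$ to the case $\lambda'<0$, with $U$ and $U^{-1}$ interchanged. We assume that $\lambda'<0$.

*Step 1: eigenfunctions.* We look for a solution of $G\phi(\cdot,v)=-\lambda(v)\phi(\cdot,v)$ of the form $\phi(v-h,v)=h_+^{\gamma-1}g_v(h)$, where $\gamma=\gamma(v)$. The equation reads
$$g_v(h)=\int_0^1s^{\gamma-1}q(h,s,v)g_v(sh)\,ds,\qquad q(h,s,v)=\frac{h\,k(v-h,v-sh)}{\lambda(v-h)-\lambda(v)} .\tag{9}$$
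The function $q$ is smooth and positive, and $q(0,s,v)=\gamma$. With $g_v(h)=1+hp(h)$, equation (9) becomes $p=p_0+T_vp$, where
$$p_0(h)=\int_0^1s^{\gamma-1}\frac{q-\gamma}h\,ds,\qquad T_vp(h)=\int_0^1s^\gamma q\,p(sh)\,ds .$$

Fix $h_0>0$ and let $\|p\|=\sup_{[0,h_0]}e^{-Lh}|p(h)|$. As $L\to\infty$, the norm of $T_v$ tends to $\gamma/(\gamma+1)<1$. The $j$-th derivative of $T_vp$ is $\int_0^1s^{\gamma+j}q\,p^{(j)}(sh)ds$, plus terms involving lower derivatives of $p$. So $T_v$ is a contraction on $C^m[0,h_0]$ for the norm $\sum_{j\le m}\eta^j\|p^{(j)}\|$, if $L$ is large and $\eta$ is small.

Both $p_0$ and $T_v$ depend smoothly on $v$. As $m$ and $h_0$ are arbitrary, (9) has a solution which is smooth in $(h,v)$, with $g_v(0)=1$. It is positive, since (9) excludes a first zero. The operator $U$ with kernel $\phi(z,v)$ satisfies $GU=-U\lambda$.

*Step 2: the symbol.* Cut off $\phi(v-h,v)$ at $h=1$, which changes $U$ by a smooth kernel. Expand it at $h=0$ in the functions $h_+^{\gamma+j-1}e^{-h}$ and take the Fourier transform in $h$. This gives $U$ the amplitude
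$$u(v,\omega)=\Gamma(\gamma(v))\,(1-i\omega)^{-\gamma(v)}\,(1+u_1(v,\omega)),$$
where $u_1$ is a classical symbol of order $-1$. A derivative in $v$ costs only a factor $\log|\omega|$. Hence $U$ is a Volterra operator, and the second fact above, applied to $U^*$, gives it a two-sided parametrix.

Let $\Psi$ have the symbol $(1-i\omega)^{\gamma(z)}/\Gamma(\gamma(z))$. This symbol is holomorphic, with polynomial growth, in the upper half-plane, so $\Psi$ is a Volterra operator. Up to a smooth kernel, $\Psi U$ has the amplitude $(1-i\omega)^{\gamma(z)}u(v,\omega)/\Gamma(\gamma(z))$. It has order at most $\frac14$ near the diagonal $v=z$, and it equals $1+u_1$ on the diagonal. By the first fact above, $\Psi U=I+N_0$ with $N_0\in\mathcal N$.

The operator $YU-UY$ has the kernel $(v-z)\phi(z,v)$, whose amplitude is of one order lower than $u$. The same calculation gives $\Psi(YU-UY)\in\mathcal N$.

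*Step 3: inversion.* The kernel of $N_0$ is triangular and weakly singular. So the Neumann series for $R=(I+N_0)^{-1}$ converges on $L^2$ of every compact interval. In the identity
$$R=\sum_{j<2m}(-N_0)^j+N_0^mRN_0^m,$$
the kernel of the last term becomes arbitrarily smooth as $m$ grows. Hence $R\in I+\mathcal N$, and $R\Psi$ is a left inverse of $U$.

Since $U$ has a two-sided parametrix, $I-UR\Psi$ has a smooth kernel. This kernel is triangular, so the operator is quasi-nilpotent on every compact interval. It is also idempotent, and therefore it is zero. Thus $U^{-1}=R\Psi$, and
$$U^{-1}YU=Y+R\Psi(YU-UY)\in Y+\mathcal N .\qquad\square$$

**Proof of Proposition 4.3:** *Density.* Let $N$ have a smooth kernel $n(z,z')$ on $\{z\le z'\}$, and put $T_\epsilon=I+\epsilon N$. For small $\epsilon$, the operator $T_\epsilon GT_\epsilon^{-1}$ comes from a prior in $\mathcal S_0$ with the same rate, which tends to the given prior as $\epsilon\to0$. Its function $H_1$ is $\langle a_\epsilon b_\epsilon,e^{-t\lambda}\rangle$, where
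$$a_\epsilon=U^*T_\epsilon^*\delta_0,\qquad b_\epsilon=U^{-1}T_\epsilon^{-1}y_+ .$$
For $v\in(0,1)$, both $a_\epsilon(v)$ and $b_\epsilon(v)$ are analytic in $\epsilon$.

If $\lambda'<0$, take a smooth $\chi$ which is positive on $(-\infty,1)$ and zero elsewhere, and let $n(z,z')=2U\chi(z)/(1-z)^2$. This is smooth, since $U\chi$ is flat at 1. Then $Ny_+=U\chi$, so $b_\epsilon=b-\epsilon\chi+O(\epsilon^2)$, while $a>0$ on $(0,1)$.

If $\lambda'>0$, take a smooth $\chi$ which is positive on $(0,\infty)$ and zero elsewhere, and let $n(z,z')=(U^{-1})^*\chi(z')$. Then $a_\epsilon=a+\epsilon\chi$, while $b>0$ on $(0,1)$.

In both cases, for all but countably many small $\epsilon$, the product $a_\epsilon b_\epsilon$ is non-zero at every rational point of $(0,1)$.

*The $G_\delta$ property.* It suffices to show that, for each open interval $O$ with rational endpoints, the set of priors with $O\subset\lambda([0,1])$ and $O\cap\Sigma=\emptyset$ is closed in $\mathcal S_0$. The first condition is clearly closed. The second holds if and only if the Cauchy transform
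$$S(\zeta)=\langle ab,(\lambda-\zeta)^{-1}\rangle=\big((\lambda-\zeta-K)^{-1}y\big)(0)$$
extends holomorphically across $O$.

For bounded non-real $\zeta$, the Neumann series gives
$$|S(\zeta)|\le\frac1{|\operatorname{Im}\zeta|}\exp\Big\{\max k\int_0^1\frac{dz}{|\lambda(z)-\zeta|}\Big\}\le\frac C{|\operatorname{Im}\zeta|^m},$$
where $C$ and the integer $m$ are locally uniform on $\mathcal S_0$. Take a convergent sequence of priors from our set, and let $[\alpha,\beta]\subset O$. The functions $(\zeta-\alpha)^m(\zeta-\beta)^mS(\zeta)$ are uniformly bounded on the circle with diameter $[\alpha,\beta]$, and hence inside it. They converge off the real line. By Vitali's theorem, the function $S$ of the limiting prior is holomorphic across $(\alpha,\beta)$. □

## References

[1] Balan, R.M., 2004a. Q-Markov random probability measures and their posterior distributions, Stochastic Process. Appl. 109 296–316.

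[2] Balan, R.M., 2004b. Markov jump random c.d.f.'s and their posterior distributions, preprint, University of Ottawa.

[3] Diaconis, P., Ylvisaker, D., 1979. Conjugate priors for exponential families, Ann. Statist. 7 269–281.

[4] Doksum, K., 1974. Tailfree and neutral random probabilities and their posterior distributions, Ann. Probab. 2 183–201.

[5] Fredkin, D.R., Rice, J.A., 1986. On aggregated Markov processes, J. Appl. Probab. 23 208–214.

[6] Freeman, J.M., 1965. Volterra operators similar to $J:f\to\int_0^xf(y)dy$, Trans. Amer. Math. Soc. 116 181–192.

[7] Friedrichs, K.O., 1948. On the perturbation of continuous spectra, Comm. Appl. Math. 1 361–406.

[8] Hübener, R., Mari, A., Eisert, J., 2013. Wick's theorem for matrix product states, Phys. Rev. Lett. 110 040401.

[9] Kalisch, G.K., 1957. On similarity, reducing manifolds, and unitary equivalence of certain Volterra operators, Ann. of Math. 66 481–494.

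[10] Kantorovitz, S., 1968. The $C^k$-classification of certain operators in $L_p$, Trans. Amer. Math. Soc. 132 323–333.

[11] Shubin, M.A., 2001. Pseudodifferential Operators and Spectral Theory, Second Edition, Springer, Berlin.

[12] Titchmarsh, E.C., 1926. The zeros of certain integral functions, Proc. London Math. Soc. 25 283–302.

[13] Vandermeulen, R.A., Scott, C.D., 2019. An operator theoretic approach to nonparametric mixture models, Ann. Statist. 47 2704–2733.

[14] Walker, S., Muliere, P., 1999. A characterization of a neutral to the right prior via an extension of Johnson's sufficientness postulate, Ann. Statist. 27 589–599.
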